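# The Average-Case Complexity of Expected Hypervolume Improvement on Linear and Spherical Pareto Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

The Expected Hypervolume Improvement (EHVI) is a standard infill criterion in multi-objective Bayesian global optimization. Its exact calculation is intractable in the worst case when the number $d$ of objectives grows. Yang, Emmerich, Deutz and Bäck suggested that the average case might be easier. This paper determines how much easier it is for $n$ independent uniform points on a linear or spherical front through $(1,\dots,1)$, with the reference point at the origin.

For fixed $d$, the non-dominated space splits into $((d-1)^{d-2}+o(1))\,n$ boxes on average. For every $d$, the boxes can be found in expected time $d^{O(d)}n\log n$.

The main result is a worst-case to average-case reduction. It applies when $d\le n\le d^{O(1)}$, the predictive means are bounded below, and the standard deviations are bounded away from zero. Calculating polynomially many bits of the EHVI on 99.9% of the inputs is then #P-hard. Under the randomized Exponential Time Hypothesis it takes time $2^{\Omega(d/\log^3d)}$. Under the same assumptions, the optimal time for absolute error $\varepsilon$ is
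$$n^{\Theta(\varepsilon^{-1/d})}$$
whenever $\varepsilon^{-1/d}$ lies between a large constant and $d^{1/4}$. These results also hold for the hypervolume indicator.

## 1 Introduction

Multi-objective Bayesian global optimization replaces expensive objective functions by Gaussian process models and chooses each new evaluation by maximizing an infill criterion. The EHVI is the expected gain in dominated volume under the predictive distribution. An optimizer evaluates it many times per iteration, so its cost limits the number of objectives that can be handled.

Exact algorithms were given by Emmerich et al. [13] for two objectives and by Couckuyt et al. [9] for more. Yang et al. [23] reduced the calculation to a sum over a box decomposition of the non-dominated space. For fixed $d$, this space needs $\Theta(n^{\lfloor d/2\rfloor})$ boxes in the worst case [16, 19]. A change of coordinates turns the EHVI into a hypervolume improvement [10], so Chan's bound $\tilde O(n^{d/3})$ for $d\ge 4$ also applies [5]. For growing $d$, the hypervolume indicator is #P-hard [3], and Emmerich [12] recently gave an arithmetic reduction from the permanent. Both reductions use specially constructed point sets.

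Yang et al. leave fast calculation for many objectives as an open question. They suggest that divide-and-conquer methods [15, 21] may give a better average-case complexity. The closest earlier result is by Bringmann and Friedrich [4], who calculate the hypervolume of uniform points on a simplex in expected time $O(d^{d^2/2}n+dn^2)$. We know of no earlier average-case lower bound that applies to all algorithms. In particular, an exact algorithm with expected time polynomial in both $n$ and $d$ had not been excluded.

This paper gives nearly matching upper and lower bounds for uniform points on linear and spherical fronts, with the reference point at the origin.

1. **Exact calculation.** The box counts $n+1$ and $2n+1$ for two and three objectives continue, asymptotically and on average, as $9n,\ 64n,\ 625n,\dots$. On the linear front the expected time is $d^{d+O(1)}n\log n$. This improves both the factor $d^{d^2/2}$ and the quadratic growth in $n$ of [4].
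2. **Prescribed error.** Error $t^{-d}$ is attainable in time $n^{O(t)}\operatorname{poly}(d)$ if $d\ge32t\log_2(2n)$, and in time $n^{O(t\log t)}\operatorname{poly}(d)$ always. Hence $O(d)$ bits take polynomial time.
3. **Lower bounds.** Let $d\le n\le d^{O(1)}$, with means bounded below and standard deviations bounded away from zero. Then $O(d\log^2d)$ bits are #P-hard on average. Under the randomized Exponential Time Hypothesis, the exponent $O(t)$ is optimal for $t$ between a large constant and $d^{1/4}$, and $O(d\log d)$ bits already take time $2^{\Omega(d/\log^3d)}$.

The third item is the main contribution. The coordinate orders of a random front contain a rich graph. By moving a few points very slightly along the front, one can extract the optimum of a chosen combinatorial problem on that graph. Each input created in this way is still almost uniformly distributed.

Section 2 introduces the random model, and Section 3 gives the definitions. Section 4 contains the algorithms. Section 5 proves the lower bounds and extends them to the Probability of Improvement (PoI). Section 6 discusses what remains open.

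## 2 Random Pareto-Front Approximation Sets

### 2.1 Notations

| Symbol | Description |
|---|---|
| $d\ge2,\ n\ge2$ | Numbers of objectives and points |
| $\mathcal P$ | Pareto-front approximation set |
| $(\mu,\sigma)$ | Predictive means and standard deviations, called a *query* |
| $r$ | Reference point, equal to $0$ except in Section 5.5 |
| $\Phi$ | Standard normal distribution function |
| $N$ | Number of local lower bounds |
| $\varepsilon=t^{-d}$ | Permitted absolute error |

All objectives are maximized. For vectors, $p>x$ means strict inequality in every coordinate. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 The two fronts

For $\rho\in\{1,2\}$ let
$$F_\rho=\Big\{p\ge0:\ \sum_{k=1}^dp_k^\rho=d\Big\}.$$
The set $\mathcal P$ consists of $n$ independent uniform points on $F_\rho$. Up to scaling, $F_1$ is the model of [4]. Spherical fronts are used in the speed comparison of [23]. Almost surely, all coordinates are positive and no two points share a coordinate.

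We use a standard representation. Let $g_1,\dots,g_d$ be independent standard exponential variables if $\rho=1$, and absolute values of independent standard normal variables if $\rho=2$. Put $R=(\frac1d\sum_kg_k^\rho)^{1/\rho}$. Then $p=g/R$ is uniform on $F_\rho$ and independent of $R$. The following elementary facts will be needed.

- The density of $g_k$ is at most $1$ and is bounded away from zero on $[0,1]$. Also, $\Pr(g_k>x)\le e^{-x/2}$.
- The variable $R^\rho$ has mean $1$ and variance at most $2/d$. It lies in any fixed neighborhood of $1$ with probability $1-e^{-\Omega(d)}$.
- For $d\ge3$, the density of $p_k$ is at most $1$.

### 2.3 Model of computation

For the exact algorithm we count comparisons, arithmetic operations and evaluations of Gaussian functions, as in [23]. All other running times count bit operations. In the bit model, the coordinates are supplied with $\lceil\log_2(1/\varepsilon)\rceil+d^2+2$ binary places. This rounding changes the EHVI by at most $\varepsilon/4$. Queries are rational and have length polynomial in $d$.

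An algorithm *attains error $\varepsilon$ on average in time $\tau$* if, with probability at least $0.999$, it stops within $\tau$ steps with an answer whose absolute error is at most $\varepsilon$. The probability is over $\mathcal P$ and the algorithm's coins. By Markov's inequality, this includes every algorithm that is always correct and has expected time at most $\tau/1000$.

We use the *randomized Exponential Time Hypothesis* (rETH) in the form given by the sparsification lemma [14]. It states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT with $M$ clauses in time $O(2^{\delta M})$.

## 3 Definitions

**Definition 1 (Non-dominated space).** Put
$$\operatorname{ndom}(\mathcal P)=\{x\ge r:\ \text{no }p\in\mathcal P\text{ satisfies }p>x\}.$$
The hypervolume indicator $\mathrm{HV}(\mathcal P)$ is the volume of $\bigcup_{p\in\mathcal P}[r,p]$.

**Definition 2 (EHVI).** For a vector $Y$ with independent coordinates $Y_k\sim\mathcal N(\mu_k,\sigma_k^2)$, where $\sigma_k>0$,
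$$\mathrm{EHVI}(\mathcal P)=\mathbb E_Y\big[\mathrm{HV}(\mathcal P\cup\{Y\})-\mathrm{HV}(\mathcal P)\big].$$

**Definition 3 ($T$ functions).** Put $T_k(x)=\int_{r_k}^x\Phi\big((\mu_k-y)/\sigma_k\big)\,dy$.

A non-dominated point $x$ is gained when $Y\ge x$, which has probability $\prod_kT_k'(x_k)$. Fubini's theorem and inclusion–exclusion give the known representation (cf. [10])
$$\mathrm{EHVI}(\mathcal P)=\int_{\operatorname{ndom}(\mathcal P)}\prod_kT_k'(x_k)\,dx=\sum_{S\subseteq\mathcal P}(-1)^{|S|}\prod_{k=1}^dT_k\Big(\min_{p\in S}p_k\Big),\tag{1}$$
where $\min\emptyset=\infty$.

**Definition 4 (Local lower bounds [17]).** The local lower bounds are the minimal elements of $\operatorname{ndom}(\mathcal P)$.

A vector $\ell\in\operatorname{ndom}(\mathcal P)$ is minimal exactly when every $k$ with $\ell_k>0$ has a *defining point* $p^k\in\mathcal P$. This means that $p^k_k=\ell_k$ and $p^k_i>\ell_i$ for $i\ne k$. If $\ell_k=0$, we let $p^k$ have $k$-th coordinate $0$ and all other coordinates $\infty$.

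**Definition 5 (Regular query).** For a constant $\kappa\ge1$, a query is $\kappa$-regular if $\mu_k\ge-\kappa$ and $\sigma_k\ge1/\kappa$ for all $k$.

For a regular query, $(x-\mu_k)/\sigma_k\le\kappa(x+\kappa)$ for all $x\ge0$. The usual Gaussian tail bounds then give, for $x\geq 0$,
$$T_k'(x)\ge e^{-C(1+x)^2},\qquad |T_k''(x)|\le C(1+x)\,T_k'(x),\qquad T_k(x)\ge c\min(x,1),\tag{2}$$
with constants that depend only on $\kappa$.

The orthant above $(1,\dots,1)$ is always non-dominated, so a regular query has $\mathrm{EHVI}\ge c^d$. If also $\mu_k,\sigma_k\le\kappa$, then $\mathrm{EHVI}\le C^d$. For such queries, passing between absolute and relative error changes $t$ only by a constant factor.

## 4 Efficient EHVI Calculation on Random Fronts

### 4.1 Partitioning the non-dominated space

The following partition is the counterpart, for the non-dominated space, of the one by Kaplan et al. [16]; see also [19].

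**Lemma 1.** *The boxes $B(\ell)=\prod_k[\ell_k,\ \min_{i<k}p^i_k)$, one for each local lower bound $\ell$, partition $\operatorname{ndom}(\mathcal P)$.*

*Proof.* Starting at $x\in\operatorname{ndom}(\mathcal P)$, lower the coordinates $1,\dots,d$ in turn, each as far as possible within $\operatorname{ndom}(\mathcal P)$. Call the result $\ell$. Step $i$ ends at $0$, or at the $i$-th coordinate of a point that exceeds the current vector in all other coordinates. This point is a defining point of $\ell$, and it exceeds $x_k$ for every $k>i$. Hence $\ell$ is a local lower bound and $x\in B(\ell)$.

Conversely, let $x\in B(\ell)$. By induction, step $i$ can lower the coordinate to $\ell_i$ and is blocked there by $p^i$. The procedure therefore ends at $\ell$, so the boxes are disjoint. ∎

**Example 1.** For $\mathcal P=\{(0.5,1.5),(1.2,0.8)\}$, the boxes are $[0,\infty)\times[1.5,\infty)$, $[0.5,\infty)\times[0.8,1.5)$ and $[1.2,\infty)\times[0,0.8)$.

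The integral in (1) factors over each box. Once the boxes are known, every query costs $O(dN)$ operations. Clipping the boxes to $[0,d]^d$ and subtracting their volume from $d^d$ gives $\mathrm{HV}(\mathcal P)$.

### 4.2 The number of boxes

Let $m(x)$ be the probability that a random point of the front satisfies $p>x$. We count by integrating over tuples of defining points, as Dwyer [11] does for Voronoi diagrams.

**Theorem 1.** *For all $d\ge2$ and $n\ge1$,*
$$\mathbb EN\le\Lambda_d\,n,\qquad \mathbb E\sum_\ell m(\ell)\le d\,\Lambda_d,$$
*where the sum is over the local lower bounds. Here $\Lambda_d=2(d+1)^d$ on the linear front and $\Lambda_d=d^{O(d)}$ on the spherical front. On both fronts, for fixed $d$,*
$$\lim_{n\to\infty}\frac{\mathbb EN}{n}=(d-1)^{d-2}.$$

*Proof.* Use the coordinates $u_k=p_k^\rho/d$, which preserve dominance. With $\alpha=1/\rho$, the vector $u$ has the Dirichlet density $f(u)=f_0\prod_ku_k^{\alpha-1}$ on the standard simplex $\Delta$. Integrals over a simplex are taken with respect to all but one of its coordinates.

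For $x\ge0$ with $s=1-\sum_kx_k>0$,
$$m(x)=f_0\,s^{d-1}\int_\Delta\prod_k(x_k+sw_k)^{\alpha-1}dw\ \le\ s^{d-1}\prod_k(x_k+s)^{\alpha-1}.\tag{3}$$
The inequality uses $x_k+sw_k\ge(x_k+s)w_k$ and $\alpha\le1$. For $x_k>0$ put
$$m_k(x)=-\frac{\partial m}{\partial x_k}=f_0\,x_k^{\alpha-1}s^{d-2}\int_{\Delta'}\prod_{i\ne k}(x_i+sw_i')^{\alpha-1}dw',$$
where $\Delta'$ is the simplex in the other coordinates. In (3), substitute $w_i=(1-w_k)w_i'$ for $i\ne k$. The Jacobian is $(1-w_k)^{d-2}$. Since $x_k+sw_k\le x_k+s$ and $x_i+sw_i\le x_i+sw_i'$, we obtain
$$m_k\le(d-1)\,m\,\frac{x_k^{\alpha-1}}{s\,(x_k+s)^{\alpha-1}}.\tag{4}$$

Let $N_K$ count the local lower bounds with support $K$, and put $a=|K|$. We have $N_\emptyset=0$, and $N_K=1$ if $a=1$. For $2\le a\le n$, choosing the defining points gives
$$\mathbb EN_K=\frac{n!}{(n-a)!}\int(1-m)^{n-a}\prod_{k\in K}m_k\;dx_K,\tag{5}$$
with $x_k=0$ outside $K$.

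Split this integral according to the index $h$ of the largest coordinate, and put $K'=K\setminus\{h\}$. Since $x_h+s\ge1/d$, inequality (3) gives
$$m\le d\,s^{\alpha(d-a)}\prod_{k\in K'}s\,(x_k+s)^{\alpha-1}.$$
Combining this with (4) yields
$$\prod_{k\in K'}m_k\le d^a\,m^{a-2}\,s^{\alpha(d-a)}\prod_{k\in K'}x_k^{\alpha-1}.\tag{6}$$

Now replace the integration variable $x_h$ by $m$. This absorbs the factor $m_h$. Let $I_a$ be the integral of $\prod_{k\in K'}x_k^{\alpha-1}$ over $\sum_{k\in K'}x_k\le1$. It equals $1/(a-1)!$ for $\alpha=1$ and is at most $2^{a-1}$ for $\alpha=1/2$. Then
$$\mathbb EN_K\le a\,d^aI_a\,\frac{n!}{(n-a)!}\int_0^1m^{a-2}(1-m)^{n-a}dm=a\,d^aI_a\,(a-2)!\;n.$$
This is at most $2d^an$ for $\alpha=1$, and at most $d^{O(d)}n$ for $\alpha=1/2$. Summing over $K$ proves the first bound. An additional factor $m$ in (5) replaces $(a-2)!\,n$ by $(a-1)!$, which proves the second.

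For the limit, divide (5) by $n$ and substitute $y=nm$. For $n\ge2d$, inequality (6) bounds the integrand by the integrable function $d^ay^{a-2}e^{-y/2}\prod_{k\in K'}x_k^{\alpha-1}$. For fixed $y$ and $x_{K'}$ we have $s\to0$. By (6) and dominated convergence, $\mathbb EN_K/n\to0$ if $a<d$.

If $a=d$, the vector $x$ tends to an interior point $u$ of $\Delta$. There $m\sim f(u)s^{d-1}/(d-1)!$ and $m_k\sim(d-1)m/s$. Hence
$$n^{d-2}\prod_{k\in K'}m_k\ \longrightarrow\ \frac{(d-1)^{d-1}}{(d-1)!}\,y^{d-2}f(u).$$
The limiting regions for the different $h$ partition $\Delta$ up to a null set. The limit of $\mathbb EN/n$ is therefore
$$\frac{(d-1)^{d-1}}{(d-1)!}\int_0^\infty y^{d-2}e^{-y}\,dy=(d-1)^{d-2}.\qquad∎$$

### 4.3 Exact EHVI calculation

We combine the update rule of Klamroth et al. [17] with the conflict lists of Clarkson and Shor [8]. The rule (see [19, Section 2.2.1]) describes the insertion of a point $p$ in general position. Exactly the bounds $\ell<p$ disappear. The new bounds arise from these by raising one coordinate $\ell_k$ to $p_k$, for each $k$ with $p_k<\min_{i\ne k}p^i_k$. The point $p$ becomes the $k$-th defining point of the new bound.

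**Algorithm 1 (Partitioning with conflict lists).**

1. Start with the single bound $0$, whose list contains all points.
2. Insert the points in the order of sampling. Each bound $\ell$ keeps the list of uninserted points $p>\ell$, and each such point keeps a pointer to $\ell$.
3. To insert $p$, follow its pointers and apply the update rule. Obtain the list of each new bound by filtering the list of its parent.
4. Return the boxes of Lemma 1.

**Theorem 2.** *Algorithm 1 has expected time $d^{d+O(1)}n\log n$ on the linear front and $d^{O(d)}n\log n$ on the spherical front. The same bounds hold for the exact calculation of EHVI and HV.*

*Proof.* A bound created with a list of length $L$ causes $d^{O(1)}(1+L)$ work, including the creation of its children. Condition on the unordered set of the first $i$ points. Each of its bounds $\ell$ has at most $d$ defining points, so it was created at step $i$ with probability at most $d/i$. Its list then has expected length $(n-i)m(\ell)$. By Theorem 1, the total expected work is at most
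$$d^{O(1)}\sum_{i=1}^n\frac di\,\big(\Lambda_d\,i+n\,d\,\Lambda_d\big)\le d^{O(1)}\Lambda_d\,n\log n.\qquad∎$$

### 4.4 EHVI calculation with a prescribed error

**Theorem 3.** *For every query and every integer $t\ge2$, error $t^{-d}$ can be attained on average in time $n^{O(t\log t)}\operatorname{poly}(d)$. If $d\ge32t\log_2(2n)$, a deterministic algorithm attains it on average in time $n^{O(t)}\operatorname{poly}(d)$.*

*Proof.* Put $b=32t$, and suppose first that $d\ge b\log_2(2n)$. Keep only the terms of (1) with $|S|<b$. By the Bonferroni inequalities and $T_k(x)\le x$, the error is at most
$$\sum_{|S|=b}\ \prod_k\min_{p\in S}p_k.\tag{7}$$
Fix $S$ and write each of its points as $g/R$. Then
$$\prod_k\min_Sg_k\ge(\min_SR)^d\prod_k\min_Sp_k.$$
The left side has mean at most $(2/b)^d$. The two factors on the right are independent. Chebyshev's inequality gives $\Pr(R\ge1/2)\ge1/2$, so the first factor has mean at least $2^{-d-b}$. The mean of (7) is therefore at most
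$$(2n)^b(4/b)^d\le(8/b)^d=(4t)^{-d}.$$
With probability at least $1-2^{-d}$, the error is at most $(2t)^{-d}$, simultaneously for all queries.

Now suppose that $d<b\log_2(2n)$. The EHVI equals $\prod_kT_k(\infty)$ minus the integral of $\prod_kT_k'\le1$ over the dominated space. On both fronts, that space lies in $\{x\ge0:\sum_kx_k\le d\}$, whose volume is at most $e^d$. By Chebyshev's inequality, $O((et)^{2d})$ uniform samples from this simplex estimate the integral within $t^{-d}/2$ with probability $0.999$. In the present case this number is $n^{O(t\log t)}$. ∎

## 5 Lower Bounds on Random Fronts

Fix $\rho\in\{1,2\}$ and a constant $\kappa$. A *test sequence* assigns to each sufficiently large $d$ a $\kappa$-regular query and integers $n=n(d)$ and $t=t(d)$. All of these are computable in time $d^\kappa$, and
$$d\le n\le d^\kappa,\qquad t(d)\le t(d+1)\le2t(d).$$
For example, one may take $n=d$ and $\mu_k=\sigma_k=1$. An algorithm only has to handle this one query for each large $d$.

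**Theorem 4.** *There are positive constants $c,C,t_0$, depending only on $\kappa$ and the constant of rETH, such that the following holds for every test sequence.*

*(a) Assume rETH and $t_0\le t\le d^{1/4}$. No algorithm attains error $t^{-d}$ on average in time $d^{ct}$ for all large $d$.*

*(b) Assume rETH and $d^{1/4}\le t\le d/\log^2d$. No algorithm attains error $t^{-d}$ on average in time $2^{ct/\log t}$ for all large $d$.*

*(c) Attaining error $\exp(-Cd\log^2d)$ on average is #P-hard under randomized polynomial-time reductions.*

Since $\log n=\Theta(\log d)$, part (a) matches Theorem 3 and gives the complexity $n^{\Theta(t)}$. Part (b) with $t=\lfloor d/\log^2d\rfloor$ gives the lower bound $2^{\Omega(d/\log^3d)}$.

The overall plan is random self-reduction by interpolation, as used by Lipton [20] for the permanent and by Aaronson and Arkhipov [1] for Gaussian matrices. There are two additional obstacles here. Formula (1) is a polynomial in the values $T_k(p_k)$ only while the coordinate orders stay fixed, and these orders are random. In addition, the points must remain on the front. Sections 5.1 and 5.2 address these obstacles.

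### 5.1 A graph in the coordinate orders

Regard $\mathcal P$ as an $n\times d$ matrix. Its *order type* is the list of the orderings of its columns.

Fix $j$ with $2\le j\le d/\log^2d$. Let $U^+$ consist of the $j+2$ points with the largest first coordinates. Let $q$ and $q'$ be the points of $U^+$ with the smallest and the largest first coordinate, respectively. Put $U=U^+\setminus\{q,q'\}$, and label its points by their rank in column 1.

A column *starts with* $(u,w)$ if $u$ and $w$ are the lowest and second lowest points of $U^+$ in it. Let $G$ be the graph on $U$ in which $u$ and $w$ are adjacent if some column $k>d/2$ starts with $(u,w)$ or $(w,u)$.

**Lemma 2.** *With probability $1-o(1)$ as $d\to\infty$, the following event $\mathcal G$ holds.*

1. *All entries lie in $[d^{-C},C\log d]$, and entries in the same column differ by at least $d^{-C}$.*
2. *Every point of $U^+$ is the lowest point of $U^+$ in at least two columns $k$ with $2\le k\le d/2$.*
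3. *Any two disjoint sets of at least $j/6$ vertices are joined by an edge of $G$. If $j\le d^{1/3}$, then $G$ is complete.*

*Moreover, for every set $S\subseteq U$ with fixed labels, with probability at least $0.9-o(1)$,*
$$\prod_{k\ge2}\min\Big\{1,\ T_k\Big(\min_{p\in S\cup\{q,q'\}}p_k\Big)\Big\}\ge\Big(\frac{c}{|S|+2}\Big)^d.\tag{8}$$

*Proof.* Item 1 follows from Section 2.2 and a union bound, because $n\le d^\kappa$.

Given column 1, the remaining parts of the rows are independent and uniform on smaller fronts. We can therefore write $p_k=\lambda_p\gamma_{p,k}$ for $k\ge2$. Here the $\gamma_{p,k}$ are independent copies of $g_1$, independent of column 1, and
$$\lambda_p^\rho=(d-p_1^\rho)\Big/\sum_{k\ge2}\gamma_{p,k}^\rho.$$
With probability $1-o(1)$, all $\lambda_p$ lie in $[3/4,4/3]$.

Put $J=j+2$. For a column $k\ge2$ and distinct $u,w\in U^+$, consider the event
$$\gamma_{u,k}<\frac1{8J},\qquad\frac1{4J}<\gamma_{w,k}<\frac1{2J},\qquad\gamma_{p,k}>\frac1J\ \text{ for all other }p\in U^+.$$
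It has probability at least $c/J^2$. Together with the bounds on $\lambda_p$, it forces column $k$ to start with $(u,w)$. These events are disjoint within a column and independent between columns.

Consequently, apart from the exceptional event for the $\lambda_p$, item 2 fails with probability at most $2Je^{-cd/J}$. The two assertions of item 3 fail with probabilities at most $4^je^{-cd}$ and $j^2e^{-cd/J^2}$. All three bounds tend to zero in the stated ranges.

For (8), put $a=|S|+2$ and $X_k=a\min_{p\in S\cup\{q,q'\}}\gamma_{p,k}$. Then $\Pr(X_k<x)\le x$, so $\mathbb E[-\log\min(1,X_k)]\le1$. By Markov's inequality, $\prod_{k\ge2}\min(1,X_k)\ge e^{-10d}$ with probability at least $0.9$. By (2), the $k$-th factor in (8) is at least $(c/a)\min(1,X_k)$. ∎

On $\mathcal G$, choose distinct columns $k_1,k_2,k_3$ between $2$ and $d/2$ such that $q'$ is lowest among $U^+$ in $k_1$ and $k_2$, and $q$ is lowest in $k_3$. Call $1,k_1,k_2,k_3$ the *special columns*. For each $u\in U$, choose a *vertex column* in the same range in which $u$ is lowest. For each edge of $G$, choose an *edge column* that defines it. All these columns are distinct. We make the choices by a fixed rule from the order type.

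### 5.2 Moving points along the front

Let $A$ be a set of non-special columns. For $k\in A$ and $p\in U^+$, let $v_k(p)\in[-1,1]$. The set $A$ and these numbers may depend on $\mathcal P$, but only through its order type.

Let $\eta$ be a power of two of size $\Theta(\exp(-C_1\log^2d))$, where $C_1$ is a large constant. For $\theta\in[0,1]$ and $e_1,e_2\in\{0,1\}$, define $\mathcal P(\theta,e_1,e_2)$ as follows.

1. For $k\in A$ and $p\in U^+$, change $p_k$ so that $\eta\theta v_k(p)$ is added to $T_k(p_k)$.
2. Change $q_1$ so that $\eta e_1$ is added to $T_1(q_1)$. Change $q'_{k_1}$ so that $\eta e_2$ is added to $T_{k_1}(q'_{k_1})$.
3. Return the points to $F_\rho$ by adjusting coordinate $k_3$ of $q'$ and coordinate $k_2$ of every other point of $U^+$.

**Lemma 3.** *For large $d$, this construction is defined on $\mathcal G$ and preserves the order type. For fixed $\theta,e_1,e_2$ and every nonnegative measurable function $\varphi$,*
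$$\mathbb E\big[1_{\mathcal G}\,\varphi(\mathcal P(\theta,e_1,e_2))\big]\le(1+o(1))\,\mathbb E\varphi(\mathcal P).$$

*Proof.* By (2), $T_k'\ge\exp(-O(\log^2d))$ on $[0,C\log d+1]$. If $C_1$ is large enough, steps 1 and 2 move each entry by at most $\exp(-\log^2d)$. The entries adjusted in step 3 are at least $d^{-C}$, so they move by at most $d^{O(1)}\exp(-\log^2d)$. These distances are much smaller than the gaps in Lemma 2. Hence the order type is preserved.

Fix an order type. Parametrize each point of $U^+$ by the $d-1$ coordinates that are not adjusted in step 3. The uniform density is then proportional to the adjusted coordinate raised to the power $1-\rho$. In these parameters the map acts coordinate by coordinate. Each coordinate map is strictly increasing, with derivative $T_k'(\text{old value})/T_k'(\text{new value})$.

At most $d^2$ entries move. By (2), the Jacobian and the ratio of the densities are both $1+o(1)$, uniformly on $\mathcal G$. The map is injective on each order type, and different order types have disjoint images. A change of variables proves the inequality. ∎

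Step 3 makes the EHVI a complicated function of $\theta$. The next lemma shows that a second difference removes the effect of this step completely.

For $S\subseteq U$, let $\operatorname{low}_k(S)$ be the lowest point of $S\cup\{q,q'\}$ in column $k$. Let $T_k[S]$ be the value of $T_k$ at the original $k$-th coordinate of that point. Put
$$W(S)=\prod_{k\notin A,\ k\text{ not special}}T_k[S],\qquad W_0=T_{k_2}(q'_{k_2})\,T_{k_3}(q_{k_3}).$$
The weight $W(S)$ is positive and is at least the left side of (8). On $\mathcal G$ we have $W_0\ge d^{-O(1)}$.

**Lemma 4.** *On $\mathcal G$,*
$$\sum_{e_1,e_2}(-1)^{e_1+e_2}\,\mathrm{EHVI}(\mathcal P(\theta,e_1,e_2))=\eta^2W_0\sum_{S\subseteq U}(-1)^{|S|}W(S)\prod_{k\in A}\Big(T_k[S]+\eta\theta\,v_k(\operatorname{low}_k(S))\Big).\tag{9}$$

*Proof.* Apply (1). The bit $e_1$ affects only $q$, and $e_2$ affects only $q'$. The terms of all subsets that miss $q$ or $q'$ therefore cancel.

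Consider a subset that contains both points. The bit $e_1$ changes $q$ only in columns $1$ and $k_2$. In column $k_2$, the point $q$ is not the minimum, because $q'$ is lower. In column 1, it is the minimum exactly when the subset lies in $U^+$. So only the subsets $S\cup\{q,q'\}$ with $S\subseteq U$ remain.

For such a subset, the minima in columns $k_2$ and $k_3$ are $q'_{k_2}$ and $q_{k_3}$. Neither entry has moved, so these columns contribute $W_0$. Columns $1$ and $k_1$ contribute $(T_1(q_1)+\eta e_1)(T_{k_1}(q'_{k_1})+\eta e_2)$, whose second difference is $\eta^2$. The other columns give the remaining factors in (9). ∎

### 5.3 Interpolation with wrong answers

We need a version of Berlekamp–Welch decoding that also tolerates small errors in the correct values. Robust versions have been used before in average-case reductions, for example in [2]. The following simple one suffices.

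**Lemma 5.** *Let $D\ge2$, let $f$ be a real polynomial of degree at most $D$, and put $x_i=i/(4D)$ for $1\le i\le4D$. Suppose that rational numbers $y_i$ and $\varepsilon>0$ satisfy $|y_i-f(x_i)|\le\varepsilon$ for all but at most $D$ indices. Then all coefficients of $f$ can be found within $\varepsilon D^{O(D)}$ in polynomial time.*

*Proof.* By linear programming, find a monic polynomial $\pi$ of degree $D$ and a polynomial $\chi$ of degree at most $2D$ such that
$$|\pi(x_i)|\le1,\qquad|\chi(x_i)-y_i\pi(x_i)|\le\varepsilon\qquad\text{for all }i.$$
A solution exists: let $\pi$ have all its roots in $[0,1]$, including the wrong nodes, and take $\chi=f\pi$.

For any solution, $|\chi-f\pi|\le2\varepsilon$ at $3D\ge2D+1$ nodes. By Lagrange's formula, $|\chi-f\pi|\le\varepsilon D^{O(D)}$ on $[0,1]$.

Each complex root of $\pi$ has distance less than $1/(8D)$ from at most one node. Hence $|\pi(x_i)|\ge(8D)^{-D}$ at $3D$ or more nodes. At these nodes, $\chi/\pi$ is within $\varepsilon D^{O(D)}$ of $f$. Interpolating at $D+1$ of them gives the result. ∎

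For $S\subseteq U$, let $\xi_u\in\{0,1\}$ indicate whether $u\in S$. An *energy* is a multilinear integer polynomial $Q$ in the $\xi_u$, of degree at most two and without a constant term, whose quadratic monomials correspond to edges of $G$. Let $\|Q\|$ be the sum of the absolute values of its coefficients. Define
$$Z_i=\sum_{S\subseteq U:\ Q(S)=i}W(S).$$

**Lemma 6.** *Suppose that an algorithm attains error $\varepsilon\ge2^{-d^2}$ on average. Fix $2\le D=O(d)$. Suppose that an energy $Q$ and a set $A$ of non-special columns are chosen in polynomial time from the order type, with $|A|\le D$ and $4\|Q\|\le D$. Suppose also that $A$ contains all vertex columns and the edge columns used by $Q$.*

*Then one can sample $\mathcal P$ and, with probability at least $0.93$ for large $d$, calculate all $Z_i$ within $\varepsilon\exp(O(D\log^2d))$. This takes $d^{O(1)}$ calls of the algorithm and $d^{O(1)}$ additional time.*

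*Proof.* Order each edge $(u,w)$ so that its column starts with $(u,w)$. Using $\xi_u\xi_w=\xi_w-(1-\xi_u)\xi_w$, write $Q$ as an integer combination of the functions $\xi_u$ and $(1-\xi_u)\xi_w$.

In the vertex column of $u$, the function $\xi_u$ indicates that $\operatorname{low}_k(S)=u$. In the edge column of $(u,w)$, the function $(1-\xi_u)\xi_w$ indicates that $\operatorname{low}_k(S)=w$. Thus there are integers $b_k$ and points $w_k$ with
$$Q(S)=\sum_{k\in A}b_k\,1[\operatorname{low}_k(S)=w_k],\qquad L:=\sum_{k\in A}|b_k|\le2\|Q\|.$$
In the vertex column of $u$ we always take $w_k=u$. In the columns of $A$ that are not needed, $b_k=0$.

For $z\in(0,1]$, set
$$v_k(w_k)=\pm z^{|b_k|+b_k},\qquad v_k(p)=z^{|b_k|}\quad(p\ne w_k),$$
with the minus sign exactly in the vertex columns. Then
$$\prod_{k\in A}v_k(\operatorname{low}_k(S))=(-1)^{|S|}z^{L+Q(S)}.$$
This sign cancels the sign of inclusion–exclusion. The coefficient of $\theta^{|A|}$ in (9) is therefore
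$$\eta^{|A|+2}\,W_0\sum_iZ_i\,z^{L+i},\tag{10}$$
a polynomial in $z$ of degree at most $2L\le D$.

Evaluate the left side of (9) on the grid $\theta,z\in\{1/(4D),2/(4D),\dots,1\}$, with four calls per grid point. A grid point is *wrong* if one of these calls fails. Otherwise its value has error at most $4\varepsilon$.

By Lemma 3, the probability that $\mathcal G$ holds and a given grid point is wrong is at most $0.004+o(1)$. By Markov's inequality, with probability at least $0.936-o(1)$, the event $\mathcal G$ holds and at most $D^2$ of the $16D^2$ grid points are wrong. In that case, at most $D$ values of $z$ have more than $D$ wrong grid points.

For each $z$, apply Lemma 5 in $\theta$ and keep the coefficient of $\theta^{|A|}$. Use $0$ if the linear program is infeasible. Then apply Lemma 5 in $z$ to these estimates of (10). Division by $\eta^{|A|+2}W_0$ gives all $Z_i$ with the stated error.

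It remains to justify finite precision. Sampling, evaluating $T_k$, and inverting $T_k$ on the relevant range can all be done to polynomially many bits in polynomial time. On $\mathcal G$, this precision determines the order type. Let $B$ be the number of binary places supplied to the algorithm. The simulated inputs equal the rounded ideal inputs unless some perturbed entry lies within $2^{-B-d}$ of a rounding boundary. By the density bound of Section 2.2 and Lemma 3, this has probability $d^{O(1)}2^{-d}$. ∎

### 5.4 Encoding a hard problem

A *model* of a graph $H$ in $G$ consists of disjoint nonempty connected vertex sets $B_x$, one for each vertex $x$ of $H$. For every edge $xy$ of $H$, an edge of $G$ must join $B_x$ and $B_y$. The next lemma follows the minor-embedding argument of Krivelevich and Nenadov; see [18].

**Lemma 7.** *Let $G$ have $j$ vertices, and let any two disjoint sets of at least $j/6$ vertices be joined by an edge. If $H$ has at most $cj/\log j$ vertices and edges in total, a model of $H$ in $G$ can be found in polynomial time.*

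*Proof.* Maintain a partition of the vertices into a discarded set $X$, a free set $V$, and sets $B_x$ that form a model of an induced subgraph of $H$. We keep two invariants:

- $X$ has at most $|X|$ neighbors in $V$.
- $|B_x|=O((1+\deg x)\log j)$. For small $c$, the sets $B_x$ thus contain at most $j/6$ vertices in total.

Each step below adds at most $j/6$ vertices to $X$. It follows that $|X|<j/6$ throughout. Otherwise, at the first violation we would have $j/6\le|X|<j/3$. More than $j/6$ free vertices would then have no neighbor in $X$, contrary to the assumption.

Take a vertex $x$ of $H$ that is not yet placed. If a placed neighbor $y$ has no edge from $B_y$ to $V$, move $B_y$ to $X$, regard $y$ as unplaced, and end the step.

Otherwise choose a free neighbor of $B_y$ for each placed neighbor $y$, and also an arbitrary free vertex $v_0$. Grow balls in $G[V]$ around the chosen vertices. If some ball $Z$ with $|Z|<j/6$ has at most $|Z|$ neighbors in $V\setminus Z$, move $Z$ to $X$ and end the step.

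If there is no such ball, every ball doubles until it has at least $j/6$ vertices. Any two of these large balls meet or are joined by an edge. Hence all chosen vertices have distance $O(\log j)$ from $v_0$ in $G[V]$. Let $B_x$ be the union of shortest paths from $v_0$ to them, including $v_0$.

All three kinds of step preserve the invariants. The last two shrink $V$, and the first undoes an earlier placement. The procedure therefore ends within $2j$ steps, with all of $H$ placed. ∎

Given a model, choose a spanning tree and a root in each $B_x$, and one linking edge for each edge of $H$. As in the minor embedding of quadratic Boolean problems [7], define
$$Q=2\sum_{\text{tree edges }uw}(\xi_u+\xi_w-2\xi_u\xi_w)+2\sum_{\text{links }uw}\xi_u\xi_w-\sum_{\text{roots }u}\xi_u+\sum_{\text{unused }u}\xi_u.\tag{11}$$

Removing an unused vertex from $S$ lowers $Q$. So does removing a set $B_x$ that lies only partly in $S$, or one of two linked sets that lie entirely in $S$. The minimizers are therefore unions of sets $B_x$ over independent sets of $H$. Consequently, $-\min Q$ is the independence number of $H$.

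*Proof of Theorem 4.*

**(a)** Put $j=\lfloor d^{1/3}\rfloor$ and $h=\lfloor t/C_2\rfloor$, where $C_2$ is a large constant and $t_0\ge2C_2$. Consider a 3-CNF formula with $M\le h\log d/25$ clauses.

We use the standard grouping construction (cf. [6]). Divide the clauses evenly into $h$ groups. For each group, create a vertex for every consistent choice of one literal per clause. Join two vertices if they belong to the same group or contain complementary literals. The resulting graph $H$ has at most $h\,3^{\lceil M/h\rceil}\le j$ vertices for large $d$. Its independence number is at most $h$, with equality exactly when the formula is satisfiable.

On $\mathcal G$ the graph $G$ is complete. We may therefore identify the vertices of $H$ with fixed labels in $U$ and use (11) with singleton sets $B_x$. Let $A$ consist of the vertex columns and the required edge columns. Lemma 6 applies with $D=O(d^{2/3})$ and gives $Z_{-h}$ within $(2/t)^d$ for large $d$.

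If the formula is unsatisfiable, then $Z_{-h}=0$. If it is satisfiable, fix an independent set $S$ of size $h$. By (8), with probability at least $0.9-o(1)$,
$$Z_{-h}\ge W(S)\ge\big(c/(h+2)\big)^d\ge(4/t)^d,$$
provided that $C_2$ is large enough. The two cases are thus distinguished with probability greater than $2/3$.

An algorithm with time $d^{ct}$ would therefore decide formulas with up to $c't\log d$ clauses in time $d^{C_3+ct}$. The constants $c'$ and $C_3$ depend only on $\kappa$. Given a large $M$, choose the least admissible $d$ with $M\le c't(d)\log d$. The growth condition on $t$ gives $t\log d=O(M)$. The running time is then
$$\exp\big(O((c+C_3/t_0)M)\big).$$
This contradicts rETH if $c$ is small and $t_0$ is large.

**(b)** Put $j=\lfloor t/C_2\rfloor$. Given a formula with $M$ clauses of three literals each, use the textbook reduction to independent set. Each variable gives an edge between its two literals. Each clause gives a triangle, whose vertices are joined to the complements of its literals. This graph $H$ has $O(M)$ vertices and edges. Let $h$ be the number of variables plus $M$. The independence number is at most $h$, with equality exactly when the formula is satisfiable.

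If $M\le c'j/\log j$, Lemma 7 finds a model of $H$ from the order type. Use (11), and choose $A$ as in (a). Now $D=O(j)=O(d/\log^2d)$. Lemma 6 gives $Z_{-h}$ within $(C/t)^d$, where $C$ does not depend on $C_2$.

Since $W(S)\ge W(U)$ for every $S$, inequality (8) for the set $U$ shows that all weights are at least $(c/(j+2))^d$, with probability at least $0.9-o(1)$. For large $C_2$, this again separates $Z_{-h}=0$ from $Z_{-h}>0$.

Choosing the least suitable $d$ gives $t/\log t=O(M)$ and $d=M^{O(1)}$. An algorithm with time $2^{ct/\log t}$ would then decide 3-SAT in time $2^{O(cM)}M^{O(1)}$. This contradicts rETH for small $c$.

**(c)** Counting the independent sets of a graph $H$ is #P-hard, since it is equivalent to counting the solutions of a monotone 2-CNF formula [22]. Choose $d$ polynomial in the size of $H$ so that $H$ has at most $j=\lfloor d^{1/3}\rfloor$ vertices. Identify these with points of $U$, and take
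$$Q=\sum_{uw\in E(H)}\xi_u\xi_w+\sum_{\text{unused }u}\xi_u.$$
Let $A$ contain all non-special columns. Then $W(S)=1$ for every $S$, so $Z_0$ is the number of independent sets of $H$. Lemma 6 applies with $D=O(d)$. For $\varepsilon=\exp(-Cd\log^2d)$ with large $C$, it determines this integer with probability at least $0.93$. ∎

### 5.5 The hypervolume indicator and the Probability of Improvement

The proof of Theorem 4 uses only the expansion (1), the bounds (2), and the efficient evaluation of $T_k$. The hypervolume indicator has the same expansion with $T_k(x)=x$, up to an overall sign and the omission of the empty set. This function satisfies (2). The proof of Theorem 3 also applies with $T_k'=1$. Hence **Theorems 3 and 4 hold for HV as well.**

The PoI is the probability that no point of $\mathcal P$ dominates $Y$. It has no reference point, and it is given by the sum in (1) with $T_k(x)=\Phi((x-\mu_k)/\sigma_k)$. Yang et al. [23] calculate PoI and EHVI by the same partitioning method. At a precision of $O(d)$ bits, however, the two criteria have very different average-case complexities.

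**Corollary 5.** *Assume rETH, and consider a test sequence that also satisfies $\mu_k,\sigma_k\le\kappa$. There are constants $c,C>0$ such that no algorithm attains error $C^{-d}$ for the PoI on average in time $2^{cd/\log^3d}$ for all large $d$. The same holds for the EHVI with reference point $(-1,\dots,-1)$.*

*Proof.* In both cases (2) holds and $T_k(0)$ is bounded below by a positive constant. Hence $W(S)\ge c^d$ for every $S$. Repeat the proof of Theorem 4(b) with $j=\lfloor d/\log^2d\rfloor$, using this bound in place of (8). ∎

By Theorem 3, the same error is attainable in polynomial time for the EHVI with the reference point at the origin.

## 6 Conclusions and Outlook

On uniform linear and spherical fronts, exact EHVI calculation is almost linear in the number of points. Its dependence on the number of objectives remains nearly exponential. For $d\le n\le d^{O(1)}$ and regular queries, the average time lies between $2^{\Omega(d/\log^3d)}$ and $2^{O(d\log d)}$, where the lower bound assumes rETH. No divide-and-conquer scheme, or any other method, can then improve on box decomposition by more than logarithmic factors in the exponent.

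The cost is governed by the precision. With the reference point at the origin, any fixed number of bits per objective can be obtained in polynomial time. In the range of Theorem 4(a), $\beta$ bits per objective cost $n^{\Theta(2^\beta)}$, and truncated inclusion–exclusion is optimal up to the constant in the exponent. Moving the reference point one unit below the origin in every objective makes a sufficiently large constant number of bits per objective nearly exponentially expensive.

Three questions remain open. The first is the logarithmic gap in the exponent for exact calculation. The second is whether the lower bounds hold for algorithms that succeed on only a small fraction of the inputs. The third is how far these results extend to the dependent point sets produced during an optimization run.
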